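# Bayes-Optimal Compressive Illumination with a Bounded Number of Tones

Claude

*Autonomous unpublished manuscript*

**Abstract**—A compressive illumination radar modulates a chirp by a few tones and samples its stretch processor uniformly below the Nyquist rate. The guarantee of Sugavanam, Baskar and Ertin for this system uses a number of tones proportional to the number $N$ of range bins, and order $\log^2N$ samples per target. We show that a number of tones independent of $N$ is enough to reach the information-theoretic limit. For random on-grid scenes we determine the limiting mutual information at every signal-to-noise ratio (SNR), and the minimum mean square error (MMSE) at all but countably many. Recovery is stable at any rate above one sample per target. For every fixed number of tones, on or off the grid, an $O(N\log N)$ algorithm attains the Bayes risk up to arbitrarily small losses in risk and SNR. The reason is that the tones act on the scene through commuting shifts, which makes a generic multitone system spatially coupled along a hidden coordinate.

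## I. Introduction

The range resolution of a radar is set by its bandwidth, while the cost of its receiver is set largely by its sampling rate. Compressive illumination [1]–[3] separates the two. A narrowband linear frequency modulated (LFM) pulse is spread over a wide band by $L$ modulating tones. The echo is dechirped and sampled uniformly at a low rate. The waveform is described by only $L$ frequencies and $L$ phases.

The scheme is attractive when $L$ is small, and the simulations in [1] show that ten or twenty tones perform about as well as a Gaussian waveform. The support recovery theorem in [1], however, takes $L$ of order $N$. It also needs order $\log^2N$ samples per target. This leaves open what a fixed number of tones can achieve, and whether an efficient receiver can achieve it.

For unstructured matrices much more is known. Stable recovery of continuously distributed amplitudes needs at least one sample per target [4]. For i.i.d. Gaussian matrices the MMSE is given by a replica formula [5], [6], but in a range of parameters no polynomial-time algorithm is known to attain it [7]. Spatial coupling closes this gap by using specially designed and seeded random matrices [7]–[9].

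A replica formula for general spectra was predicted in [10]. It was proved for certain products with a Gaussian factor [11], and for rotationally invariant matrices under a high-temperature condition [12]. For nearly deterministic matrices, [13] proves universality of first-order algorithms when the off-diagonal Gram entries are at most $N^{-1/2+\epsilon}$. None of these results covers a multitone operator, which is deterministic and whose coherence does not vanish as $N$ grows.

We show that the unmodified multitone system obeys the replica formula, and that its optimum can be computed in nearly linear time. Table I summarizes the comparison. Section II gives the model, Section III the guarantees, Section IV the algorithms and Section V the proofs.

| Sensing scheme | Free parameters | Samples per target | Guarantee |
|---|---|---|---|
| Multitone LFM with LASSO [1] | order $N$ | order $\log^2N$ | support recovery |
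| i.i.d. Gaussian [4]–[6] | order $N^2$ | $1+\epsilon$ | exact MMSE, no efficient optimal decoder known in general |
| Spatially coupled random [8], [9] | order $N^2$ | $1+\epsilon$ | polynomial-time recovery |
| Multitone LFM, this work | independent of $N$ | $1+\epsilon$ | exact MMSE, attained in time $O(N\log N)$ |

*Table I. Guarantees at a fixed undersampling ratio.*

## II. System model

### A. System setup

Write $e(u)=\exp(2\pi\mathrm iu)$ and $\mathbb T=\mathbb R/\mathbb Z$. As in [1], there are $N_T$ transmitters, $N_R$ receivers, $N$ range bins, $N_TN_R$ angle bins, and $M\le N$ samples per receiver. Tone $l\in\{1,\dots,L\}$ has a frequency index $f_l\in\{0,\dots,N-1\}$, a weight $c_l$ of modulus one, and a transmitter $\xi_l\in\{0,\dots,N_T-1\}$.

A unit target at delay $m$ and angle $v$, both real and measured in bins, produces at receiver $i$ and sample $k$ the value
$$
\mathbf a(m,v)_{i,k}=\frac{e(iv/N_R)}{\sqrt{N_RML}}\sum_{l=1}^Lc_l\,e\Big(\frac{\xi_lv}{N_TN_R}+\frac{bf_lk-f_lm-km}{N}\Big).\tag{1}
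$$
Here $b=pN/M$, where $p$ is the ratio of the pulse length to the range swath. We assume that $b$ is a positive integer. The number of samples per bin is $\delta=M/(NN_T)<1$.

On the grid, a DFT across the receivers splits the system into $N_R$ independent problems, one for each value of $v$ modulo $N_R$. They differ only in the phases $c_l$, which will be arbitrary, so it suffices to treat one. It has $n=NN_T$ bins $j=(m,v)\in\mathbb Z_N\times\mathbb Z_{N_T}$ and sensing matrix
$$
A=\delta^{-1/2}\Phi S,\qquad S=L^{-1/2}\sum_lc_lS_l,\qquad S_l\mathbf e_{(m,v)}=e\Big(\frac{\xi_lv}{N_T}-\frac{f_lm}N\Big)\mathbf e_{(m-bf_l,v)}.\tag{2}
$$
Here $\Phi_{k,(m,v)}=n^{-1/2}e(-km/N)$ for $0\le k<M$. Direct substitution shows that **the unitary matrices $S_l$ commute**.

Put $Q=A^*A$ and $\Pi=\Phi^*\Phi$. With frequencies normalized to lie in $\mathbb G=\mathbb T\times\mathbb Z_{N_T}$, the matrix $\Pi$ is the Fourier projection onto $\mathcal W=[0,M/N)\times\{0\}$. This set has measure $\delta$.

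### B. Target model

The bins have i.i.d. states $X_j=(x_j,o_j)$, consisting of an amplitude and an offset $o_j\in[-\frac12,\frac12]^2$. The amplitude is bounded and $\mathbb E|x_j|^2=1$. Its phase is uniform and independent of $(|x_j|,o_j)$. The target density is $\rho=\Pr[x_j\ne0]<1/2$. At SNR $s$ we observe
$$
y_s=\sqrt s\sum_jx_j\,\mathbf a(j+o_j)+w,\qquad w\sim\mathcal{CN}(0,I).\tag{3}
$$
The scene is *on the grid* if all $o_j=0$. There are $\delta/\rho$ samples per target.

### C. Problem statement

For on-grid scenes, let $J(s)$ be the mutual information $I(x;y_s)$ per bin, in nats. Let $\mathrm{MMSE}(s)$ be the least mean square error per bin. We want to compute these quantities and to attain the optimal error efficiently.

We fix $N_T$, $N_R$ and $M/N$. A *tone family* specifies, for each $L$, the integer $b$ and pairs $(\phi_l,\xi_l)\in\mathbb G$, and sets $f_l=\lfloor N\phi_l\rfloor$. It is *generic* if:

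- **(T1)** the numbers $1,\phi_1,\dots,\phi_L$ are linearly independent over $\mathbb Q$;
- **(T2)** the empirical distribution of $(\phi_l,\xi_l)$ tends to the uniform distribution on $\mathbb G$ as $L\to\infty$.

Uniformly random frequencies, assigned to the transmitters in rotation, are almost surely generic. With the same assignment, so is the explicit choice $\phi_l=(l-1+\{\sqrt{p_l}\})/L$, where $p_l$ is the $l$th prime and braces denote the fractional part.

We write $\limsup^*$ for $\limsup_{L\to\infty}\limsup_{N\to\infty}$. A quantity is $o(1)$ if its modulus has $\limsup^*$ equal to zero, and $\lim^*$ denotes convergence in this sense. **Thus any prescribed accuracy is reached with a number of tones that does not depend on $N$.**

## III. Recovery guarantees

Let $\iota(\gamma)$ and $\mu(\gamma)=\iota'(\gamma)$ be the mutual information and the MMSE of the scalar channel $\sqrt\gamma\,x_j+\mathcal{CN}(0,1)$. Lemma 2 shows that the spectrum of $Q$ tends to the law $\nu$ with moments
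$$
\int\lambda^kd\nu=\sum_{\sigma}p_\sigma,\qquad p_\sigma=\delta^{-k}\Pr\Big[\psi_i+\sum_{r<i}(\psi_r-\psi_{\sigma(r)})\in\mathcal W\ \text{ for all }i\le k\Big].\tag{4}
$$
Here $\sigma$ runs over the permutations of $\{1,\dots,k\}$, and the $\psi_i$ are independent and uniform on $\mathbb G$. For $\tau>0$ and $t\ge0$ define
$$
g_s(\tau)=\int\frac{d\nu(\lambda)}{\tau+s\lambda},\qquad\gamma_s(\tau)=\frac1{g_s(\tau)}-\tau,
$$
$$
F_{s,t}(\tau)=\iota\big(t+\gamma_s(\tau)\big)+\log g_s(\tau)+\int\log(\tau+s\lambda)\,d\nu(\lambda).\tag{5}
$$
Let $\mathcal I(s,t)=\min_\tau F_{s,t}(\tau)$, let $\tau_*(s,t)$ be the smallest minimizer, and put $\mathcal E(s)=g_s(\tau_*(s,0))$.

**Theorem 1.** *Consider on-grid scenes, a generic tone family and arbitrary phases $c_l$.*

1. *For every $s>0$, $\lim^*J(s)=\mathcal I(s,0)$.*
2. *For every $s>0$, $\limsup^*\mathrm{MMSE}(s)\le\mathcal E(s)$. For all but countably many $s$, $\lim^*\mathrm{MMSE}(s)=\mathcal E(s)$.*
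3. *If $\rho<\delta$, then $\mathcal E(s)\le C/s$ with $C$ independent of $s$.*

In the next theorem, a *loss* is a bounded measurable function of a bin's state and a decision taken from a finite set. This covers detection. After discretizing the decisions, it also covers squared errors in amplitude and position.

**Theorem 2.** *Fix any $L$, a loss, $0<s'<s$ and $\epsilon>0$. The scene may be on or off the grid, and the tones and phases are arbitrary. Algorithm 2 processes $y_s$ in $O(N\log N)$ operations. Its average risk per bin exceeds the Bayes risk at SNR $s'$ by at most $\epsilon$.*

**Corollary 1.** *In the setting of Theorem 1, for every $s$ and $\epsilon$ there is an $L_0$ with the following property. For each $L\ge L_0$ and all large $N$, an $O(N\log N)$ algorithm has mean square error per bin at most $\mathcal E(s)+\epsilon$.*

The constant in Theorem 2 comes from exhaustive search in a bounded window and is very large. If the tones lie near multiples of the sampling rate and the swath has a short guard interval, no search is needed.

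**Theorem 3.** *Fix $s$, $\epsilon$ and $\ell>0$. For every sufficiently small $\eta>0$ there is an iteration count $k$ with the following property. Suppose that the tone family is generic and that the triples $(\phi_l,\xi_l,b\phi_l\bmod1)$ are asymptotically uniform on $\mathbb G\times[0,\eta]$. Suppose that the scene is on the grid, with its first $\ell N$ range bins known to be empty. Then $k$ iterations of Algorithm 1 give a mean square error per bin whose $\limsup^*$ is at most $\mathcal E(s)+\epsilon$.*

Such families are obtained by letting $b\to\infty$ with $L$ and drawing the $\phi_l$ uniformly from $\{\phi:b\phi\bmod 1\le\eta\}$.

### A. Discussion

*Theoretical considerations.* By Kronecker's theorem, the range bins can be placed on a circle so that every tone connects only nearby bins. A generic multitone system is therefore already spatially coupled. We show that a small seed of side information starts a decoding wave around this circle, and then show that the seed can be removed.

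Several ingredients have precedents.

- Algorithm 1 is orthogonal or vector approximate message passing [14], [15] with position-dependent variances.
- Its analysis follows the diagrammatic approach of [13], [16], [17]. Here the entries need only tend to zero, at no prescribed rate.
- Lemma 5 combines the potential method for threshold saturation [18] with the sliding method from elliptic equations [19].
- Deriving a replica formula from spatial coupling and an area argument follows [6].
- El Alaoui and Montanari [20] proved that local algorithms are optimal on amenable graphs when a small fraction of the labels is revealed. Theorem 2 uses their boundary-versus-volume idea. Lemma 6 removes the need for side information.

The guarantees concern average error on random scenes. They do not assert exact support recovery, and we give no numerical value for $L_0$.

*Hardware considerations.* Theorems 1 and 2 use the transmitter and receiver of [1] unchanged. The number of waveform parameters does not grow with the bandwidth. The phases are unconstrained and can be chosen to reduce peak power.

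## IV. Recovery algorithms

### A. On-grid recovery

Give bin $j=(m,v)$ the *hidden coordinate* $\theta_j=\kappa m/N\in\mathbb T$. The integer $\kappa$ comes from Lemma 1, and $\kappa=1$ in Theorem 3. A *profile* is a continuous function $d$ on $\mathbb T$, identified with the matrix $\operatorname{diag}d(\theta_j)$.

The algorithm accepts side information $u_j=\sqrt{t(\theta_j)}\,x_j+\mathcal{CN}(0,1)$ for a profile $t\ge0$. For a profile $\tau\ge1$, define the profile $\Gamma_s\tau$ by requiring that $1/(\tau+\Gamma_s\tau)$ be the limiting diagonal of $(sQ+\tau)^{-1}$. This limit exists by Lemma 2. Precompute
$$
\tau^0=\frac1{\mu(t)},\qquad\gamma^k=\Gamma_s\tau^k,\qquad\tau^{k+1}=\frac1{\mu(t+\gamma^k)}-\gamma^k.\tag{6}
$$

**Algorithm 1.** Start from $\hat x^0_j=\mathbb E[x_j|u_j]$ and repeat the following steps.

1. Set $r^k=\hat x^k+\frac{\tau^k+\gamma^k}{\gamma^k}\sqrt s\,(sQ+\tau^k)^{-1}A^*(y_s-\sqrt sA\hat x^k)$.
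2. Let $\bar x_j$ be the scalar posterior mean given $(r^k_j,u_j)$, treating $r_j^k$ as $x_j+\mathcal{CN}(0,1/\gamma^k(\theta_j))$.
3. Set $\hat x^{k+1}=\big((\tau^{k+1}+\gamma^k)\bar x-\gamma^kr^k\big)/\tau^{k+1}$.

For a constant $0<\tau_c\le\min\tau^k$, output
$$
\tilde x=\hat x^k+\sqrt s\,(sQ+\tau_c)^{-1}A^*(y_s-\sqrt sA\hat x^k).
$$

Since $\|Q\|\le L/\delta$, each linear system is solved to fixed accuracy by a number of FFTs that does not depend on $N$.

### B. Off-grid recovery

Let $\mathcal B_r\subset\mathbb Z_N$ be the ball of radius $r$ about $0$ in the word metric with generators $\pm1,\pm bf_1,\dots,\pm bf_L$. The radius is chosen in the proof of Theorem 2.

**Algorithm 2.**

1. At each receiver, apply the unitary DFT with kernel $e(kk'/M)/\sqrt M$. Give output $k'$ the *position* $\lfloor k'N/M\rfloor$.
2. Draw $m_0$ uniformly from $\mathcal B_r$.
3. For each bin $(m,v)$, take the Bayes decision given the outputs with positions in $m-m_0+\mathcal B_r$. Compute it after discarding distant bins and quantizing the states.

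## V. Proofs

We use the I-MMSE identity [21], also conditionally on other observations:
$$
\frac d{ds}I(\mathbf v;\sqrt s\,\mathbf v+w)=\mathbb E\big\|\mathbf v-\mathbb E[\mathbf v\,|\,\sqrt s\,\mathbf v+w]\big\|^2.\tag{7}
$$
We first construct the hidden coordinate.

**Lemma 1.** *For a generic family and any $\eta\in(0,1)$, there are positive integers $\kappa=\kappa(L)$ with the following property. If $\alpha_l=\kappa b\phi_l\bmod1$, the empirical distribution of $(\phi_l,\xi_l,\alpha_l)$ tends to the uniform distribution on $\mathbb G\times[0,\eta]$.*

*Proof.* Choose numbers $\alpha^*_l\in[0,\eta]$ for which the triples have this limit. Independent uniform choices work almost surely. By (T1) and Kronecker's theorem, the positive multiples of $(b\phi_1,\dots,b\phi_L)$ are dense in $\mathbb T^L$. So some $\kappa$ puts every $\alpha_l$ within $1/L$ of $\alpha_l^*$. ∎

Fix $\eta$ and such integers $\kappa$. Consider finite sums of products of profiles and bounded continuous functions of $Q$. Let $\mathcal A$ consist of the matrix families $W$ such that, for each $\epsilon$, some such sum $W'$ satisfies $\limsup^*\|W-W'\|\le\epsilon$. The class $\mathcal A$ is closed under sums, products, adjoints and perturbations of norm $o(1)$.

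**Lemma 2.** *(a) Each $W\in\mathcal A$ has a profile $\langle W\rangle$ such that all entries of $W-\langle W\rangle$ are uniformly $o(1)$. The spectral measure of $Q$ at $\mathbf e_j$ tends to $\nu$ in all moments, uniformly in $j$.*

*(b) For profiles $1\le\tau\le\bar\tau$, the matrix $G=(sQ+\tau)^{-1}$ lies in $\mathcal A$. The map $\Gamma_s\tau=1/\langle G\rangle-\tau$ preserves order and commutes with rotations of $\mathbb T$. It satisfies $0<\gamma_s(1)\le\Gamma_s\tau\le s$, and $\Gamma_s\tau>\Gamma_{s'}\tau$ for $s>s'$. For fixed $\tau$, $\Gamma_s\tau\to\gamma_s\circ\tau$ uniformly as $\eta\to0$.*

*(c) For each $\epsilon>0$ there is $C=C(\epsilon,\eta,s,\bar\tau)$ such that all such profiles satisfy*
$$
\|\Gamma_s\tau-\Gamma_s\tau'\|_\infty\le\epsilon+C\|\tau-\tau'\|_{L^1}.
$$

*Proof. Step 1: polynomial words.* Let $Y=d_kQd_{k-1}\cdots Qd_0$ with profiles $d_i$, and let $j=(m,v)$. Substitute
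$$
Q=(\delta L)^{-1}\sum_{l,l'}\bar c_{l'}c_l\,S_{l'}^*\Pi S_l .
$$
Then $Y\mathbf e_j$ is $(\delta L)^{-k}$ times a sum of $L^{2k}$ terms. Each term uses $k$ forward tones $S_l$ and $k$ backward tones $S_{l'}^*$. Let $\mathbf n\in\mathbb Z^L$ count its forward uses minus its backward uses.

Move all the shifts to the left. Passing $S_l$ translates the frequency support of $\Pi$ according to $(-\phi_l,\xi_l)$ and rotates a profile by $\alpha_l$, up to errors $O(1/N)$ for fixed $L$. A product of translates of $\Pi$ is a convolution whose kernel is $O(1/(1+|m'|))$ at range lag $m'$. The hidden coordinate changes by only $\kappa/N$ per range bin.

Hence, as $N\to\infty$, each profile can be replaced by its value at one point, with an $\ell^2$ error that vanishes uniformly in $j$. The term is then a vector of norm at most $\prod\|d_i\|_\infty$, concentrated near range $m-b\sum_l\mathbf n_lf_l$. By (T1), the distances between centres with different $\mathbf n$ tend to infinity.

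A given $\mathbf n\ne0$ arises in at most $k\,k!\,L^{k-1}$ terms. Terms with $\mathbf n\ne0$ therefore contribute $O(1/L)$ to any entry. At most $k!\,L^k$ terms have $\mathbf n=0$, so for every $L$,
$$
\limsup_N\max_j|Y_{jj}|\le k!\,\delta^{-k}\prod_i\|d_i\|_\infty.\tag{8}
$$

When $\mathbf n=0$ the weights $c_l$ cancel. The shifts also cancel, because they commute. These terms therefore add up to a Fourier multiplier applied to $\mathbf e_j$. All but $O(L^{k-1})$ of them use $k$ distinct tones, with the $r$th backward tone equal to the $\sigma(r)$th forward tone for a permutation $\sigma$. By Lemma 1, the multiplier at frequency $\psi$ tends to
$$
\langle Y\rangle(\theta_j):=\sum_\sigma p_\sigma\,\mathbb E\prod_{i=0}^kd_i\Big(\theta_j-\sum_{r\le i}(\alpha_r-\alpha_{\sigma(r)})\Big),\tag{9}
$$
where now the $\alpha_r$ are independent and uniform on $[0,\eta]$. Initially $p_\sigma$ appears with $\mathcal W-\psi$ in place of $\mathcal W$. A common translation of all the $\psi_i$ in (4) shows that this makes no difference.

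By dominated convergence the multiplier tends to a constant in $L^1(\mathbb G)$. The convergence is uniform in $\theta_j$ by equicontinuity. This proves the entrywise statement for $Y$, and it gives (4). By (8), the moments determine $\nu$.

*Step 2: approximation.* Let $\varphi$ be bounded and continuous on $[0,\infty)$. By classical weighted polynomial approximation, there is a polynomial $P$ with $|\varphi(\lambda)-P(\lambda)|\le\epsilon e^{\delta\lambda/4}$ for all $\lambda\ge0$. Expanding $e^{\delta Q/2}$ and using (8) gives
$$
\limsup_N\max_j\|(\varphi(Q)-P(Q))Y\mathbf e_j\|\le C\epsilon .
$$
Here $C$ depends only on $\delta$, the degree of $Y$ and the norms of its profiles. Working from right to left, we can therefore approximate all columns of any $W\in\mathcal A$ by the columns of a sum of polynomial words. This proves (a).

The Neumann series of $G$ about $(sQ+\bar\tau)^{-1}$ converges at rate $1-1/\bar\tau$. So $G\in\mathcal A$, and the approximating polynomials can be chosen independently of $\tau$ and $\eta$. The rotation property and the limit $\eta\to0$ now follow from (9).

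*Step 3: monotonicity.* Let $\mathbf a_j$ be the $j$th column of $A$. The Schur complement formula gives
$$
\frac1{G_{jj}}-\tau_j=\mathbf a_j^*\Big(s^{-1}I+\sum_{j'\ne j}\tau_{j'}^{-1}\mathbf a_{j'}\mathbf a_{j'}^*\Big)^{-1}\mathbf a_j .
$$
This increases with $\tau$ and is at most $s\|\mathbf a_j\|^2=s+o(1)$. By Cauchy–Schwarz, its reciprocal has derivative at least $\|\mathbf a_j\|^{-2}$ with respect to $1/s$. This completes (b).

*Step 4: continuity.* Put $d=\tau'-\tau$ and $G'=(sQ+\tau')^{-1}$. The resolvent identity gives
$$
\Gamma_s\tau'-\Gamma_s\tau=\frac{\langle GdG'\rangle-\langle G\rangle d\langle G'\rangle}{\langle G\rangle\langle G'\rangle}.
$$
The denominator is at least $(s+\bar\tau)^{-2}$. In the numerator, replace $G$ and $G'$ by their polynomial approximations, at a total cost of $\epsilon$, and apply (9). Permutations that do not link the two factors cancel against the subtracted product. In every other term, $d$ is evaluated at $\theta$ plus a nonempty signed sum of the $\alpha_r$. That point has density at most $1/\eta$, so the term is $O(\|d\|_{L^1}/\eta)$. ∎

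We next record the properties of the scalar potential.

**Lemma 3.** *We have $\nu(\{0\})=1-\delta$, and $1/\mu(\gamma)-\gamma$ is nondecreasing. Every minimizer of $F_{s,t}$ lies in $[1/\mu(t),1/\mu(s+t)]$ and satisfies $\mu(t+\gamma_s(\tau))=g_s(\tau)$. The function $\tau_*$ is lower semicontinuous, and $\iota(t)\le\mathcal I(s,t)\le\iota(s+t)$. The function $\mathcal I$ is locally Lipschitz. Wherever its partial derivatives exist, every minimizer $\tau$ satisfies*
$$
\partial_s\mathcal I=\int\frac{\lambda\,d\nu}{\tau+s\lambda},\qquad\partial_t\mathcal I=g_s(\tau).\tag{10}
$$

*Proof.* Since $Q$ has rank at most $\delta n$, we have $\nu(\{0\})\ge1-\delta$. The count in Step 1, with $\Pi$ omitted, shows that $SS^*$ has limiting moments $k!$. Its limiting spectrum is therefore exponential. By interlacing, $AA^*=\delta^{-1}\Phi SS^*\Phi^*$ has at most $(\delta u+o(1))n$ eigenvalues below $u$. Letting $u\to0$ gives $\nu(\{0\})=1-\delta$.

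Updating an estimate linearly with an independent observation of precision $c$ shows that $1/\mu(\gamma+c)\ge1/\mu(\gamma)+c$. This is the stated monotonicity.

Differentiation gives
$$
F_{s,t}'=\big(\mu(t+\gamma_s)-g_s\big)\gamma_s'.
$$
By Jensen's inequality, $\gamma_s'>0$ and $0<\gamma_s\le s$. So $F_{s,t}'$ is negative below $1/\mu(t)$ and positive above $1/\mu(s+t)$. The semicontinuity, the Lipschitz property and (10) follow because $\mathcal I$ is the minimum of a $C^1$ family over a compact interval.

Finally,
$$
F_{s,t}(\tau)=\iota(t+\gamma_s)+\log(\tau g_s)+\int\log(1+s\lambda/\tau)\,d\nu.\tag{11}
$$
By Jensen's inequality, the sum of the last two terms lies in $[0,s/\tau]$. This gives the bounds on $\mathcal I$. ∎

To analyze Algorithm 1, take independent standard complex Gaussian vectors $\zeta^1,\zeta^2,\zeta^3\in\mathbb C^n$. Realize $x_j$ with the phase of $\zeta_j^1$ and with a modulus that is a monotone function of $|\zeta^1_j|$. Let $\zeta^2$ be the noise in $u$, and represent $A^*w$ as $Q^{1/2}\zeta^3$. The next proof uses the *simple fields* and *vertex fields* defined in the Appendix.

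**Lemma 4.** *For each fixed $k$ and all $W,W'\in\mathcal A$, the error $q^k=\hat x^k-x$ satisfies*
$$
\lim{}^*\frac1n\mathbb E\|Wq^k+W'\zeta^3\|^2=\int_{\mathbb T}\big\langle W(\tau^k)^{-1}W^*+W'W'^*\big\rangle\,d\theta.\tag{12}
$$

*Proof.* We prove the following by induction. For each $\epsilon$ there is a finite sum $\tilde q$ of profile multiples of $\zeta^1$, $\zeta^2$ and vertex fields such that:

- $\limsup^*n^{-1}\mathbb E\|q^k-\tilde q\|^2\le\epsilon$;
- the variance profile of $\tilde q$ is within $\epsilon$ of $1/\tau^k$ in $L^1$.

By Lemma 8(b), $\mathbb E\tilde q\tilde q^*$ equals this variance profile up to $o(1)$ in norm. Also $\tilde q$ is uncorrelated with $\zeta^3$. So the claim implies (12).

Assume the claim for $k$, and write $\tau=\tau^k$, $\gamma=\gamma^k$ and $G=(sQ+\tau)^{-1}$. The first step of the algorithm gives
$$
z:=r^k-x=\frac{\tau+\gamma}\gamma\Big[(G-\langle G\rangle)\tau q^k+\sqrt s\,GQ^{1/2}\zeta^3\Big].
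$$
Here $GQ^{1/2}=(I+G(1-\tau))(sQ+1)^{-1}Q^{1/2}$ belongs to $\mathcal A$.

Let $Z$ be obtained from $z$ by replacing $q^k$ with $\tilde q$. Then $Z$ is a sum of simple fields, and it is within $O(\epsilon)$ of $z$ in mean square per bin. Since $G\tau G+sGQG=G$,
$$
\big\langle(G-\langle G\rangle)\tau(G-\langle G\rangle)+sGQG\big\rangle=\langle G\rangle-\tau\langle G\rangle^2=\frac\gamma{(\tau+\gamma)^2}.
$$
So the variance profile of $Z$ is within $O(\epsilon)$ of $1/\gamma$ in $L^1$. By Lemma 8(a), the triple $(\zeta^1_j,\zeta^2_j,Z_j)$ is asymptotically Gaussian. Its components are asymptotically independent, because the diagonal of $G-\langle G\rangle$ is $o(1)$.

The other two steps give $q_j^{k+1}=f(\theta_j,\zeta^1_j,\zeta^2_j,z_j)$, where
$$
f=\frac{\bar x-x-\gamma\mu z}{1-\gamma\mu},\qquad\mu=\mu(t+\gamma).
$$
The function $f$ is continuous almost everywhere. It is Lipschitz in $z$, because the amplitudes are bounded. It commutes with a common phase rotation of its three complex arguments.

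Suppose that $z\sim\mathcal{CN}(0,1/\gamma)$ is independent of $\zeta^1,\zeta^2$. Gaussian integration by parts gives $\mathbb E[(\bar x-x)\bar z]=\mu$. Hence
$$
\mathbb E[f\bar z]=0,\qquad\mathbb E|f|^2=\frac{\mu}{1-\gamma\mu}=\frac1{\tau^{k+1}}.\tag{13}
$$

Now expand $f(\theta,\zeta^1,\zeta^2,Z)$ in complex Hermite polynomials under the limiting Gaussian law, with $\theta$ uniform. By the phase symmetry, every term has exactly one more unconjugated than conjugated factor. By (13) and the Lipschitz bound, the degree-one term in $Z$ has squared norm $O(\epsilon)$. Discard that term, truncate the series, and approximate its coefficients by profiles.

The resulting $L^2$ error bound carries over to the finite system, because the triple converges in law and has bounded fourth moments. By Lemma 8(a), each remaining term of degree at least three is, up to $o(1)$, a sum of profile multiples of vertex fields. The other remaining terms are multiples of $\zeta^1$ and $\zeta^2$. The variance profile follows from (13). Since $\epsilon$ was arbitrary, the claim holds for $k+1$. The case $k=0$ is the same expansion without $Z$. ∎

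The next lemma shows that any short seed drives the recursion (6) to the global minimum of the potential.

**Lemma 5.** *Fix $s>0$, a constant $t\ge0$ and $\tau_c<\tau_*(s,t)$. Let $h\ge0$ be a profile that is at least $1/\mu(s+t)$ on some arc. Run (6) with the side information profile $t+h$. For every sufficiently small $\eta$ there is a $k$ such that $\tau^k\ge\tau_c$ everywhere.*

*Proof.* Put $T(\gamma)=1/\mu(t+\gamma)-\gamma$, which is nondecreasing. We may assume $\tau_c>T(0)$, since otherwise $k=0$ works. Choose $s'<s$ with $\tau':=\tau_*(s',t)>\tau_c$.

*Step 1: a localized subsolution.* Let $\chi^0$ be a profile with values in $[T(0),\tau']$. We take it equal to $T(0)$ outside the arc and equal to $\tau'$ on a subarc $K$. The remaining part $K'$ of the arc will be chosen short. Note that $\chi^0\le\tau^0$. Define
$$
\chi^{k+1}=\min\{\chi^0,\,T(\Gamma_{s'}\chi^k)\}.
$$
This sequence decreases and is bounded below by $T(0)$, so it converges in $L^1$. By Lemma 2(c) it converges uniformly. Its limit $\chi$ is continuous and satisfies $\chi\le T(\Gamma_{s'}\chi)$.

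*Step 2: an energy that decreases.* Let $\Lambda(\tau)=\lim^*n^{-1}\log\det(s'Q+\tau)$. This limit exists for constant profiles by Lemma 2(a). Differentiating along the segment $\tau_u$ from $\tau_0$ to $\tau_1$ shows that it exists in general, and that
$$
\Lambda(\tau_1)-\Lambda(\tau_0)=\int_0^1\!\!\int_{\mathbb T}\frac{\tau_1-\tau_0}{\tau_u+\Gamma_{s'}\tau_u}\,d\theta\,du.\tag{14}
$$
For a number $\tau$, put
$$
V(\tau)=\max_{0\le\gamma\le s}\big[\iota(t+\gamma)-\log(\gamma+\tau)\big].
$$
The derivative of the bracket has the sign of $\tau-T(\gamma)$. So any $\gamma\in[0,s]$ with $T(\gamma)=\tau$ is a maximizer.

Let $\gamma=\Gamma_{s'}\chi^k$. Wherever $\chi^{k+1}<\chi^k$, we have $\chi^{k+1}=T(\gamma)$. By (14) and the monotonicity of $\Gamma_{s'}$,
$$
\Lambda(\chi^k)-\Lambda(\chi^{k+1})\ge\int\log\frac{\gamma+\chi^k}{\gamma+\chi^{k+1}}\,d\theta\ge\int\big(V(\chi^{k+1})-V(\chi^k)\big)\,d\theta .
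$$
Therefore
$$
\Lambda(\chi)+\int V(\chi)\,d\theta\le\Lambda(\chi^0)+\int V(\chi^0)\,d\theta.\tag{15}
$$

*Step 3: the subsolution exceeds $\tau_c$ somewhere.* Put $\hat F(\tau)=V(\tau)+\int\log(\tau+s'\lambda)\,d\nu$. Then $\hat F\ge F_{s',t}$, with equality at $\tau'$.

The Golden–Thompson inequality gives $\operatorname{tr}e^{-u(s'Q+\chi)}\le\operatorname{tr}(e^{-us'Q}e^{-u\chi})$. Since $\log\lambda=\int_0^\infty(e^{-u}-e^{-u\lambda})\,du/u$, it follows that
$$
\log\det(s'Q+\chi)\ge\sum_j\big[\log(s'Q+\chi(\theta_j)I)\big]_{jj}.
$$
So the left side of (15) is at least $\int\hat F(\chi)\,d\theta$. By (14) and Lemma 2(b), the right side tends to $\int\hat F(\chi^0)\,d\theta$ as $\eta\to0$.

Suppose that $\chi\le\tau_c$ everywhere. Since $\chi=\chi^0$ outside the arc,
$$
\int\big(\hat F(\chi)-\hat F(\chi^0)\big)\,d\theta\ge|K|\Big(\min_{[T(0),\tau_c]}F_{s',t}-F_{s',t}(\tau')\Big)-C|K'|.
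$$
The factor multiplying $|K|$ is positive, and $C$ is the oscillation of $\hat F$ on $[T(0),\tau']$. For short $K'$ the right side is a positive number independent of $\eta$. This contradicts (15) for small $\eta$. Hence $\max\chi>\tau_c$.

*Step 4: sliding.* We have $\Gamma_s\chi>\Gamma_{s'}\chi$, and both functions are continuous. So there is a $u_0>0$ such that
$$
T(\Gamma_s\chi)\ge\chi(\cdot-u)\qquad\text{for all }|u|\le u_0.
$$
Also $\tau^0\ge\chi$ and $\tau^{k+1}\ge T(\Gamma_s\tau^k)$. By induction, using monotonicity and rotation invariance, $\tau^k\ge\chi(\cdot-u)$ for all $|u|\le ku_0$. Once $ku_0\ge1$, we have $\tau^k\ge\max\chi>\tau_c$ everywhere. ∎

Put $G_c=(sQ+\tau_c)^{-1}$. The output error of Algorithm 1 is $\tau_cG_cq^k+\sqrt sG_cQ^{1/2}\zeta^3$. Under the hypotheses of Lemma 5, formula (12) therefore gives
$$
\limsup{}^*\frac1n\mathbb E\|\tilde x-x\|^2\le g_s(\tau_c),\qquad\limsup{}^*\frac1n\mathbb E\|A(\tilde x-x)\|^2\le\int\frac{\lambda\,d\nu}{\tau_c+s\lambda}.\tag{16}
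$$

It remains to remove the seed. Identity (7) shows that a little extra information hardly improves the estimate of $Ax$. We need the same conclusion for $x$, although $A$ has a large kernel. Sparsity provides it.

**Lemma 6.** *Let $\mathbf v_j,\mathbf v_j'$ be bounded, zero-mean, vector-valued functions of $X_j$ that vanish when $x_j=0$. With independent standard Gaussian noises, put*
$$
y_s=\sqrt s\sum_j\mathbf v_j+w,\qquad\omega=\sum_j\mathbf v'_j+w',\qquad\Sigma=\sum_j\mathbb E\,\mathbf v_j\mathbf v_j^*.
$$
*Let $R_j(\cdot)$ be the Bayes risk for $X_j$ under a bounded loss, with any set of decisions. Suppose that $\|\mathbf v_j\|\le C_0$, and that for some $\epsilon\le1$ a set $U$ of bins satisfies*
$$
\operatorname{tr}\Sigma^3\le C_0|U|,\qquad I(y_s;\omega)\le\epsilon|U|,\qquad\sum_{j\in U}\mathbb E\|\mathbf v_j'\|^2\le\epsilon|U|.
$$
*Then for $0<s'<s$,*
$$
\sum_{j\in U}R_j(y_s)\le\frac1{s-s'}\int_{s'}^s\sum_{j\in U}R_j(y_r,\omega)\,dr+C\epsilon^{1/4}|U|.
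$$
*The constant $C$ depends only on $C_0,\rho,s,s'$ and the bound on the loss.*

*Proof.* Fix $r\in[s',s]$. Write $y=y_r$, $\mathbf v=\sum_j\mathbf v_j$ and $\Delta=\mathbb E[\mathbf v|y,\omega]-\mathbb E[\mathbf v|y]$. Let $p$ denote densities.

The derivative of $\log p(\omega|y)$ with respect to $y$ in a direction $\mathbf u$ is $2\sqrt r\operatorname{Re}\mathbf u^*\Delta$. Since $p(y)$ is a Gaussian mixture, convexity gives $\int p(y-\mathbf u)^2/p(y)\,dy\le e^{2\|\mathbf u\|^2}$. Integrating along a segment and applying Cauchy–Schwarz, we obtain for $\|\mathbf u\|\le\sqrt s\,C_0$
$$
\iint\big|p(\omega|y+\mathbf u)-p(\omega|y)\big|\,p(y)\,dy\,d\omega\le C\big(\mathbb E|\mathbf u^*\Delta|^2\big)^{1/2}.\tag{17}
$$

Fix $j$. Let $\pi$ be the law of $\sqrt r\,\mathbf v_j$, and put
$$
\beta_j^2=\mathbb E\big[\Delta^*(\mathbb E\,\mathbf v_j\mathbf v_j^*)\Delta\big],\qquad\beta_j'=\mathbb E\|\mathbf v_j'\|.
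$$
Let $p_0$ denote densities conditional on $x_j=0$, so that $p_0(y)\le2p(y)$. Consider
$$
\Xi(y,\omega)=p_0(y,\omega)-p_0(y)\,p(\omega|y),
$$
and convolve it with $\pi$ in the variable $y$. The first term becomes $p(y,\omega)$ up to an $L^1$ error $C\beta'_j$, because shifting $\omega$ by $\mathbf v'_j$ moves a Gaussian mixture by $O(\|\mathbf v_j'\|)$. By (17), the second term becomes $p(y,\omega)$ up to an error $C\beta_j$. Since $\pi$ has mass at least $1-\rho$ at zero,
$$
(1-2\rho)\|\Xi\|_1\le\|\pi*\Xi\|_1\le C(\beta_j+\beta_j').
$$

Given $X_j$, the density of $(y,\omega)$ is $p_0(y-\sqrt r\,\mathbf v_j,\omega-\mathbf v'_j)$. By the last bound and (17), its expected $L^1$ distance from $p_0(y-\sqrt r\,\mathbf v_j)\,p(\omega|y)$ is at most $C(\beta_j+\beta'_j)$. Under the latter law, $\omega$ is generated from $y$ alone and cannot lower the risk. Hence
$$
R_j(y_s)\le R_j(y_r)\le R_j(y_r,\omega)+C(\beta_j+\beta'_j).
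$$

Since $\mathbb E\Delta\Delta^*\preceq\Sigma$,
$$
\sum_j\beta_j^2=\mathbb E[\Delta^*\Sigma\Delta]\le\big(\mathbb E\|\Delta\|^2\,\operatorname{tr}\Sigma^3\big)^{1/2}.
$$
By (7), $\mathbb E\|\Delta\|^2=\frac d{dr}I(y_r;\omega)$, so its integral over $[s',s]$ is at most $\epsilon|U|$. Sum over $U$, average over $r$, and apply Jensen's inequality. ∎

**Proof of Theorem 1.** *Mutual information.* Let $J(s,t)$ be the information per bin about $x$ in $y_s$ together with side information of constant precision $t$. Fix $s_1,t_1$ and $\epsilon$. Choose a profile $h\ge0$ that is at least $1/\mu(s_1+t_1)$ on an arc and has $\int h<\epsilon$. Let $J^h(s,t)$ be the information per bin when the precision is $t+h$. For large $N$ and every $\eta$,
$$
0\le J^h-J\le\epsilon.
$$

By (7), $\partial_tJ^h$ and $\partial_sJ^h$ are the least mean square errors per bin for $x$ and $Ax$. They are uniformly bounded. By (16), for $s\le s_1$ and $t\le t_1$,
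$$
\limsup_{\eta\to0}\limsup{}^*\partial_tJ^h\le g_s(\tau_*),\qquad\limsup_{\eta\to0}\limsup{}^*\partial_sJ^h\le\int\frac{\lambda\,d\nu}{\tau_*+s\lambda}.\tag{18}
$$
By (10), the right sides equal $\partial_t\mathcal I$ and $\partial_s\mathcal I$ almost everywhere in the respective variable. We let $\eta\to0$ along a sequence and use the reverse Fatou lemma, noting that $J$ does not depend on $\eta$.

Integrating in $s$ from $0$, where $J=\mathcal I=\iota(t)$, gives
$$
\limsup{}^*J(s,t)\le\mathcal I(s,t)+\epsilon.
$$
For the other direction, integrate in $t$ up to $t_1$ and use $J^h(s,t_1)\ge\iota(t_1)$. This gives
$$
\limsup{}^*\big(\mathcal I(s,t)-J(s,t)\big)\le\epsilon+\mathcal I(s,t_1)-\iota(t_1)\le\epsilon+s/t_1.
$$
Since $\epsilon$ and $t_1$ are arbitrary, $\lim^*J(s,t)=\mathcal I(s,t)$ for all $s>0$ and $t\ge0$.

*Upper bound on the MMSE.* Apply Lemma 6 with $\mathbf v_j=x_j\mathbf a_j$, with $\mathbf v'_j=\sqrt{h(\theta_j)}\,x_j\mathbf e_j$, and with $U$ the set of all bins. Here $\Sigma=Q$, so by (8) the constant $C_0$ is independent of $L$ for large $N$. The squared loss is bounded, because estimates can be restricted to a disc. Lemma 6 and (18) give
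$$
\limsup{}^*\mathrm{MMSE}(s)\le\frac1{s-s'}\int_{s'}^s\mathcal E(r)\,dr+C\epsilon^{1/4}.
$$
Let $\epsilon\to0$ and then $s'\to s$. The function $\mathcal E$ is upper semicontinuous by Lemma 3, so the right side is at most $\mathcal E(s)$ in the limit.

*Lower bound on the MMSE.* The function $\mathcal I(\cdot,0)$ is a limit of concave functions, so it is differentiable at all but countably many $s$. At such an $s$, formula (10) forces the minimizer of $F_{s,0}$ to be unique. Concavity in $t$ gives
$$
\mathrm{MMSE}(s)\ge\frac{J(s,t)-J(s,0)}t=\frac1t\int_0^tg_s(\tau_*(s,t'))\,dt'+o(1).
$$
By uniqueness, the average on the right tends to $\mathcal E(s)$ as $t\to0$.

*Stability.* Consider the scalar estimator that keeps $x_j+\mathcal{CN}(0,1/\gamma)$ when its modulus exceeds $c/\sqrt\gamma$ and returns zero otherwise. Letting $\gamma\to\infty$ and then $c\to\infty$ shows that $\limsup_{\gamma\to\infty}\gamma\mu(\gamma)\le\rho$. Therefore
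$$
\limsup_{s\to\infty}\frac{\mathcal I(s,0)}{\log s}\le\limsup_{s\to\infty}\frac{\iota(s)}{\log s}\le\rho.
$$

Suppose that $\tau_*/s\to0$ along a sequence $s\to\infty$. With $\gamma=\gamma_s(\tau_*)$, the fixed-point equation gives
$$
\gamma\mu(\gamma)=\int\frac{s\lambda}{\tau_*+s\lambda}\,d\nu\to\delta>\rho.
$$
So $\gamma$ stays bounded, and hence so does $\tau_*\le1/\mu(\gamma)$. Since $\tau g_s(\tau)\ge1-\delta$, formula (11) now gives $\liminf\mathcal I(s,0)/\log s\ge\delta$ along the sequence. This is a contradiction. Hence $\tau_*\ge s/C$, and $\mathcal E(s)\le1/\tau_*\le C/s$. ∎

**Proof of Theorem 2.** Here constants may depend on $L$, but not on $N$ or on the tones.

Summing the geometric series in the DFT of (1) shows the following. The expected signal energy that range bin $m$ puts into position $m'$ is at most
$$
C\sum_l\big(1+|m'-m+bf_l|\big)^{-2},\tag{19}
$$
where $|\cdot|$ is the cyclic distance. This holds for all offsets. For fixed $m$ or fixed $m'$, the sum of (19) over the other index is at most $C$. Its sum over word distances greater than $D$ is at most $C/D$.

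The generators commute, so $|\mathcal B_r|\le(2r+1)^{L+1}$. Polynomial growth gives a radius $r\ge D$, bounded in terms of $L$ and $D$, with
$$
|\mathcal B_r|\le(1+1/D)\,|\mathcal B_{r-D}|.
$$
Let $\mathcal B$ be a translate of $\mathcal B_r$. Let $U$ be the set of bins with range in $\mathcal B$, let $y^{\mathcal B}$ be the outputs with positions in $\mathcal B$, and let $\omega$ be the other outputs.

The total energy sent from $U$ into $\omega$, and from $U^c$ into $y^{\mathcal B}$, is at most $C|U|/D$. Indeed, pairs at distance greater than $D$ contribute at most this much. Every other such pair has an endpoint in the outer shell of $\mathcal B$, which has at most $|\mathcal B|/D$ elements.

The information carried by a Gaussian channel is at most the received signal energy. Therefore
$$
I(y^{\mathcal B};\omega)\le I(y^{\mathcal B};X_{U^c}|X_U)+I(X_U;\omega|X_{U^c})\le C|U|/D.
$$

For each common offset, the matrix with columns (1) has norm at most $\sqrt{L/\delta}$. So the signal covariance of $y^{\mathcal B}$ at unit SNR satisfies $\|\Sigma\|\le L/\delta$ and $\operatorname{tr}\Sigma^3\le C|U|$. Lemma 6 applies. The observations on its right side are at least as informative as the full observation $y_{s'}$, so
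$$
\sum_{j\in U}R_j(y^{\mathcal B})\le\sum_{j\in U}R_j(y_{s'})+CD^{-1/4}|U|.
$$
Choose $D$ so that $CD^{-1/4}\le\epsilon/2$, and average over the translates. This bounds the risk of Algorithm 2 when its local decisions are exact.

It remains to compute the decisions. The size of $\mathcal B$ is now bounded. By (19), all bins outside a set of bounded size containing $U$ contribute arbitrarily little total energy to $y^{\mathcal B}$. Discard those bins. In the echo, replace each remaining state by its nearest point in a fine finite net.

By Pinsker's inequality, these changes alter the joint law of $(X_U,y^{\mathcal B})$ by arbitrarily little in total variation. The Bayes rule of the modified model therefore loses at most a further $\epsilon/2$. That rule compares finitely many sums, each with a bounded number of Gaussian likelihood terms. Counting arithmetic operations and exponentials at unit cost, the algorithm uses $N_R$ FFTs and $O(1)$ operations per bin. ∎

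Corollary 1 follows from Theorems 1 and 2 and the upper semicontinuity of $\mathcal E$.

**Proof of Theorem 3.** The hypothesis is the conclusion of Lemma 1 with $\kappa=1$. So the guard interval is an arc in the hidden coordinate. Choose $h$ as in Lemma 5, supported in that arc, and take $t=0$.

The receiver draws artificial amplitudes from the prior for the guard bins and adds their echo to $y_s$. It knows these amplitudes, so it can generate side information of precision $h$. The resulting data have exactly the law assumed in Lemmas 4 and 5. Now apply (16) with $\tau_c$ close to $\tau_*(s,0)$. ∎

## VI. Conclusion

A number of tones that does not depend on the bandwidth allows stable recovery of random on-grid scenes at any rate above one sample per target. The optimal error is given by a one-dimensional minimization. The commutativity of the tones makes the Bayes optimum attainable in nearly linear time, on and off the grid. Three problems remain open: quantitative bounds on the number of tones, a formula for the off-grid error, and a decoder with moderate constants that needs no guard interval.

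## Appendix: Additional lemmas

Call a directed multigraph *balanced* if the in-degree equals the out-degree at every vertex. Let $\mathcal H$ be a finite connected directed multigraph whose arcs are labelled by elements of $\mathcal A$. Let it have roots $o,o'$, possibly equal, such that adding an arc $e_0:o'\to o$ gives a balanced graph $\mathcal H^+$.

Define a matrix $Z_{\mathcal H}$ as follows. Its $(j,j')$ entry is the sum, over all maps from vertices to bins with $o\mapsto j$ and $o'\mapsto j'$, of the product of the corresponding entries of the arc labels.

**Lemma 7.** *We have $Z_{\mathcal H}\in\mathcal A$. If no single arc separates $o$ from $o'$, then $\|Z_{\mathcal H}-\langle Z_{\mathcal H}\rangle\|=o(1)$.*

*Proof.* We use induction on the number of vertices. With one vertex, $Z_{\mathcal H}$ is a product of diagonal parts, and Lemma 2(a) applies. In general, every cut of $\mathcal H^+$ has equally many arcs in each direction. There are three cases.

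*Case 1: a two-arc cut contains $e_0$.* Its other arc separates the roots. Then $Z_{\mathcal H}=Z_{\mathcal H_1}WZ_{\mathcal H_2}$ for smaller graphs of the same type, so $Z_{\mathcal H}\in\mathcal A$.

*Case 2: a two-arc cut does not contain $e_0$.* The side without the roots is a smaller graph $\mathcal H_1$ of the same type. Replace it and the two arcs by one arc labelled $W_1Z_{\mathcal H_1}W_2\in\mathcal A$. If no arc separated the roots before, none does afterwards. Apply the induction hypothesis.

*Case 3: $\mathcal H^+$ is 4-edge-connected.* Take a non-loop arc $e$ of $\mathcal H$ and split its label as $\langle W\rangle+(W-\langle W\rangle)$. The first part contracts $e$. Contraction preserves 4-edge-connectivity, so this part is covered by the induction hypothesis.

For the second part we use the Nash-Williams–Tutte theorem [22]. It says that a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r$ classes is crossed by at least $2(r-1)$ edges. In $\mathcal H^+$, a partition with $r\ge2$ is crossed by at least $2r$ arcs. So there are edge-disjoint spanning trees $T_1,T_2$ that avoid $e$ and $e_0$.

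Bound the entry on $e$ by $o(1)$, and the entries on the other non-tree arcs by constants. By Cauchy–Schwarz, the contribution to $\mathbf u^*Z_{\mathcal H}\mathbf u'$ has modulus at most
$$
o(1)\Big(\sum|\mathbf u_{j_o}|^2\prod_{T_1}|W_{\cdot\cdot}|^2\Big)^{1/2}\Big(\sum|\mathbf u'_{j_{o'}}|^2\prod_{T_2}|W_{\cdot\cdot}|^2\Big)^{1/2}.
$$
Rows and columns of the labels have bounded $\ell^2$ norms. Summing from the leaves towards the roots bounds this expression by $o(1)\|\mathbf u\|\|\mathbf u'\|$. ∎

Let $\diamond$ denote the Wick product, that is, the projection of a product of homogeneous Gaussian chaoses onto its top degree. Define the following random vectors recursively.

- For $W\in\mathcal A$ and $i\in\{1,2,3\}$, the vector $W\zeta^i$ is a *simple field*.
- If $Y^1,\dots,Y^{2r+1}$ are simple fields and $r\ge1$, then
$$
H_j=Y^1_j\diamond\cdots\diamond Y^{r+1}_j\diamond\overline{Y^{r+2}_j}\diamond\cdots\diamond\overline{Y_j^{2r+1}}
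$$
defines a *vertex field*.
- If $H$ is a vertex field and $W\in\mathcal A$ has $\langle W\rangle=0$, then $WH$ is a simple field.

We use three standard facts [23]. A product of multiple Wiener integrals is the sum of the integrals of their contracted kernels, over all partial matchings of their tensor indices. A multiple integral of fixed degree has $L^2$ norm bounded by a constant times the norm of its kernel. All $L^p$ norms, $2\le p<\infty$, are equivalent on Gaussian polynomials of bounded degree.

**Lemma 8.** *(a) At a single bin, a Hermite polynomial in simple fields and their conjugates, formed with their covariances, differs from the corresponding Wick product by $o(1)$ in $L^2$, uniformly in the bin. In particular, simple fields at a bin are asymptotically jointly circular Gaussian.*

*(b) For vertex fields $H,H'$, the matrix $\mathbb E\,HH'^*$ is within $o(1)$ in norm of a profile. Consequently, the covariance matrices of simple fields lie in $\mathcal A$.*

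*Proof.* (a) Let $K_j$ be the unsymmetrized kernel of a field at bin $j$, built by tensor products according to the recursion. Split its indices into inputs and outputs, and view $K_j$ as an operator. We claim that
$$
\sum_jK_j^*K_j\preceq CI\ \text{ if there is an input},\qquad\sum_jK_jK_j^*\preceq CI\ \text{ if there is an output}.\tag{20}
$$
Taking all indices as inputs shows that (20) also bounds the Hilbert–Schmidt norm of each $K_j$.

For $W\zeta^i$, (20) holds with $C=\|W\|^2$. For a tensor product, apply it to one factor that has an input, or an output, and bound the other factors in norm. Applying a matrix $W$ multiplies $C$ by at most $\|W\|^2$. This proves (20).

Now consider a simple field $WH$ and a split with both inputs and outputs. Since $H$ has at least two factors, there are distinct factors $K'$ and $K''$ such that $K'$ has an input and $K''$ has an output. For unit vectors $\mathbf u,\mathbf u'$, Cauchy–Schwarz and (20) give
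$$
|\mathbf u'^*K_j\mathbf u|\le C\max_{j'}|W_{jj'}|\sum_{j'}\|(K'_{j'}\otimes I)\mathbf u\|\,\|(I\otimes K''_{j'})^*\mathbf u'\|=o(1).
$$
So every nontrivial split of the kernel of a simple field has operator norm $o(1)$.

Apply the product formula to $Y^1_j\cdot(Y^2_j\diamond\cdots\diamond Y^k_j)$, allowing conjugated factors. A nonempty matching either pairs all indices of $Y^1$ with all indices of one other factor, or splits some factor nontrivially. In the second case the contracted kernel has norm $o(1)$. Hence
$$
Y^1_j\cdot(Y^2_j\diamond\cdots\diamond Y^k_j)=Y_j^1\diamond\cdots\diamond Y_j^k+\sum_{i\ge2}\mathbb E[Y^1_jY^i_j]\;\mathop{\diamond}_{i'\ne1,i}Y_j^{i'}+o(1).
$$
This is the recursion that defines the Hermite polynomials, so the first assertion follows by induction. Taking expectations gives Gaussian moments. Circularity follows from invariance under a common phase rotation of $\zeta^1,\zeta^2,\zeta^3$.

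(b) A vertex field is a sum over the labellings of a rooted tree. Its root has at least three children, and its leaves are fields $W\zeta^i$. So $\mathbb E\,HH'^*$ is a finite sum over matchings between the leaves of two such trees.

Regard a factor $W_{jj'}$ as an arc $j\to j'$, and its conjugate as the reverse arc labelled $W^*$. A matched pair of leaves becomes one arc, with a label of the form $WW'^*$. At each internal vertex, the unconjugated and conjugated children differ in number by one, and the arc to the parent restores the balance. Each summand is therefore a matrix $Z_{\mathcal H}$ as in Lemma 7.

Deleting one arc leaves at least one of the two trees intact. The other root has at least three branches, and one of them still reaches the intact tree. So no single arc separates the roots, and Lemma 7 applies. ∎
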